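# Sharing Ordinal Preferences on Multiattribute Domains: the Dimension of CP-nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparisons collected from a group can each agree with a CP-net even though no single user of that net could have made them all. We ask how many users it may take to explain such data. The answer is the order dimension of the net, which is also the least number of scoring functions that represent its dominance relation exactly. We study it for complete CP-nets over $n$ binary attributes. If every attribute has at most one parent, the dimension equals the independence number of the graph, and so is at most $n$. With two parents it can be $2^{n-O(\sqrt n)}$, and with three parents $2^{n-O(\log n)}$, although these nets are acyclic and have $O(n)$ rules. The maximum is $\Theta(2^n/\sqrt n)$ over all acyclic nets and $\Theta(2^n)$ over all consistent nets.

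## 1 Introduction

A hotel offers three extras: a view, a balcony and breakfast. Its records show that the view alone was once chosen over the other two extras together. The same happened for the balcony alone, and for breakfast alone. Each record fits the hypothesis that every extra is desirable, other things being equal. Under this hypothesis, however, no two records come from the same guest. A guest responsible for the first two would prefer the view to the balcony with breakfast, hence to the balcony alone, and would likewise prefer the balcony to the view. So three guests are needed. It turns out that three guests also suffice to explain any records that individually fit the hypothesis.

This hypothesis is a simple *conditional preference network*, or CP-net [3]. In their study of CP-net learning, Chevaleyre, Koriche, Lang, Mengin and Zanuttini [5] consider two ways for a net to fit such data (see also [15]). The examples are *strongly* consistent with the net if one linear order completing it contains them all. They are *weakly* consistent if each lies in some completion. The weak notion is motivated by data from several users, or from one user in several contexts, but it allows a new user for every example. How many users does it really require?

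Work on learning CP-nets has concentrated on other resources: the cost of finding a separable net that fits the data [15], and the number of queries or examples needed to identify a net [1,13]. Our question leads instead to the *dimension* of a partial order, due to Dushnik and Miller [9]. Its reading as a number of agents is familiar in social choice [17]. A separable binary net induces a Boolean lattice, whose dimension is well known to be $n$. We know of no earlier study of the dimension of nonseparable CP-nets.

The closest work concerns numerical approximations of dominance. Penalty functions [7,16] and ranks [14] are monotone along improving flips, so comparing them can refute a dominance query. Wilson, Dubois and Prade [18] show that inclusion between sets of violated preferences is sufficient for dominance. These tests are one-sided. The dimension is the number of monotone scores needed for their joint comparison to be exact. For trees, Bigot et al. [2] decide dominance in linear time by counting value changes, and our result on trees starts from a closed form of that count.

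Our aim is to determine how the dimension depends on the graph of the net. Writing $\alpha(G)$ for the independence number of the undirected graph underlying $G$, we obtain the following.

| Class of nets | Largest dimension |
|---|---|
| Forest with graph $G$ | $\alpha(G)$, attained by every such net |
| Polytree, indegree at most 2 | $\Omega(2^{n/4}/\sqrt n)$ |
| Acyclic, indegree at most 2 | at least $2^{n-O(\sqrt n)}$ |
| Acyclic, indegree at most 3 | $2^{n-\Theta(\log n)}$ |
| Acyclic | $\Theta(2^n/\sqrt n)$ |
| Consistent | $\Theta(2^n)$ |

Thus a second parent takes the number of users from at most $n$ to the largest possible exponential rate. The lower bounds use no complexity assumption, and they apply to scores of arbitrary computational cost.

Section 2 fixes notation, and Section 3 relates users, dimension and scores. Section 4 treats trees, and Section 5 treats nets of unrestricted indegree. Section 6 contains the main constructions, for bounded indegree. Section 7 lists open problems.

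## 2 Conditional Preference Networks

There are $n$ attributes with values in $\{0,1\}$, and an *outcome* assigns a value to each. A *CP-net* $N$ is a directed graph on the attributes, together with a table for each attribute giving its *preferred value* for every assignment to its parents. All tables in this paper are complete. We omit edges on which a table does not depend. Tables are described by formulas, as in "$X$ prefers $Y\oplus Z$", and "$X$ copies $Y$" means that $X$ prefers the current value of $Y$.

An attribute is *violated* in an outcome if it does not have its preferred value. A *flip* changes the value of one violated attribute. It is a *rise* if the new value is 1, and a *fall* otherwise. A *run* is a sequence of outcomes $\boldsymbol x^0,\dots,\boldsymbol x^T$, each obtained from the previous one by a flip. We call its indices *times*.

We write $\boldsymbol x\leadsto\boldsymbol y$ if there is a run from $\boldsymbol x$ to $\boldsymbol y$, possibly with no flips. We write $\boldsymbol y\succ_N\boldsymbol x$ if there is such a run with at least one flip. The net is *consistent* if $\succ_N$ is irreflexive, and a *completion* is then a linear order containing $\succ_N$. Acyclic nets are consistent [3].

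Every linear order on outcomes completes some consistent net, obtained by reading the tables off the pairs of outcomes that differ in one attribute (the *swaps*). In an acyclic net, each set of attributes is the violated set of exactly one outcome, as one sees by assigning values in topological order.

## 3 Sharing a CP-net: how many users?

An *example* is a pair $(\boldsymbol x,\boldsymbol y)$ of distinct outcomes, meaning that $\boldsymbol x$ was preferred to $\boldsymbol y$. It lies in some completion of a consistent net exactly when $\boldsymbol x\not\leadsto\boldsymbol y$ [5]. Let $\mathcal T_N$ be the set of all such examples. The sets weakly consistent with $N$ are the subsets of $\mathcal T_N$.

**Definition 1.** *A set of examples is* $k$-consistent *with $N$ if it is contained in the union of $k$ completions of $N$. The* dimension $\dim N$ *is the least number of completions whose intersection is $\succ_N$.*

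Strong consistency is the case $k=1$. The next statement translates standard facts about dimension into this setting.

**Proposition 1.** *For a consistent net $N$ and $k\ge1$, the following are equivalent.*

1. *Every set weakly consistent with $N$ is $k$-consistent with $N$.*
2. $\dim N\le k$.
3. *There are real-valued penalties $f_1,\dots,f_k$ such that $\boldsymbol x\leadsto\boldsymbol y$ if and only if $f_i(\boldsymbol x)\ge f_i(\boldsymbol y)$ for all $i$.*

*Proof.* A family of completions covers $\mathcal T_N$ exactly when its intersection contains no pair outside $\succ_N$. So 1 and 2 are equivalent.

Given 2, let $f_i(\boldsymbol x)$ be the position of $\boldsymbol x$ from the top of the $i$th completion. This gives 3. Given 3, rank the outcomes by increasing $f_i$, breaking ties by a fixed completion. The result is a completion. If $\boldsymbol x\not\leadsto\boldsymbol y$, then $f_i(\boldsymbol x)<f_i(\boldsymbol y)$ for some $i$, so these $k$ completions cover $\mathcal T_N$. ∎

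Letting the learner choose another net does not reduce this number. The set $\mathcal T_N$ contains every swap, oriented as in $N$, so any net weakly consistent with it induces $\succ_N$. The cost comes from requiring the users to share a net: without that requirement, one linear order and its reverse explain all examples.

Our lower bounds all use the following form of the *standard example* of [9].

**Definition 2.** *A family $(\boldsymbol a_i,\boldsymbol b_i)_{i\in I}$ is* conflicting *if $\boldsymbol a_i\leadsto\boldsymbol b_j$ holds exactly when $i\ne j$.*

Each pair of such a family belongs to $\mathcal T_N$. No completion contains two of them, since this would give
$$\boldsymbol a_i\succ\boldsymbol b_i\succeq\boldsymbol a_j\succ\boldsymbol b_j\succeq\boldsymbol a_i .$$
Hence $\dim N\ge |I|$. A conflicting family survives the addition of isolated attributes, given the same values in all its outcomes. We use this to pad constructions to exactly $n$ attributes.

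## 4 Dimension of Tree CP-nets

Suppose that the graph $G$ of $N$ is a *forest*, meaning that it is acyclic and has indegree at most one. Each nonroot then prefers either the value of its parent or the opposite value. The *path of* $X$ is the path from its root to $X$, both included. Let $s_X(\boldsymbol x)$ be the number of attributes on this path that are violated in $\boldsymbol x$. These counts determine the violated set, and hence the outcome.

The following lemma is a closed form, for complete tables, of the counting in [2]. Its proof uses the bottom-up strategy of the TreeDT algorithm [3].

**Lemma 1.** *In a forest net, $\boldsymbol x\leadsto\boldsymbol y$ if and only if $\delta_X:=s_X(\boldsymbol x)-s_X(\boldsymbol y)\ge0$ for all $X$. In that case every run from $\boldsymbol x$ to $\boldsymbol y$ flips each $X$ at most $\delta_X$ times, and some run flips each $X$ exactly $\delta_X$ times.*

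*Proof.* Flipping $X$ removes its violation and reverses the violation status of each child. So it decreases $s_X$ by one, decreases the count of each proper descendant by zero or two, and changes no other count. This proves necessity and the upper bound.

Conversely, suppose that all $\delta_X\ge0$ and $\boldsymbol x\ne\boldsymbol y$. An attribute of least depth with $\delta_X>0$ is violated in $\boldsymbol x$. We may therefore choose a deepest violated attribute $X$ with $\delta_X>0$. A violated child $Y$ would have $\delta_Y\ge\delta_X>0$, so $X$ has none. Flipping $X$ thus decreases $s_X$ by one and changes no other count. Induction on $\sum_X\delta_X$ finishes the proof. ∎

So $n$ penalties suffice. The counts of a parent and a child can moreover be merged into one penalty, and no further saving is possible.

**Proposition 2.** *Every net whose graph is a forest $G$ has dimension $\alpha(G)$.*

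*Proof.* Take a maximum matching of $G$. By the theorems of König and Gallai, it has $n-\alpha(G)$ edges. Use the penalty $s_X$ for each unmatched attribute $X$, and $f=s_X+s_Y$ for each matching edge $X\to Y$. Since $s_Y-s_X\in\{0,1\}$, we have $s_X=\lfloor f/2\rfloor$ and $s_Y=\lceil f/2\rceil$. So $f(\boldsymbol x)\ge f(\boldsymbol y)$ is equivalent to the two inequalities for $s_X$ and $s_Y$. There are $\alpha(G)$ penalties in all, and Lemma 1 and Proposition 1 give $\dim N\le\alpha(G)$.

For the lower bound, let $I$ be an independent set, and let $h_X$ be the number of attributes on the path of $X$. For $X\in I$, define two outcomes:

- $\boldsymbol a_X$ violates all attributes except the last $\lfloor h_X/2\rfloor+1$ on the path of $X$;
- $\boldsymbol b_X$ violates only the last $\lceil h_X/2\rceil$ attributes on that path.

Then $s_X(\boldsymbol a_X)=s_X(\boldsymbol b_X)-1$, so $\boldsymbol a_X\not\leadsto\boldsymbol b_X$.

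Now let $X\neq Y$ belong to $I$, and let their paths share $\ell\ge0$ attributes. As they are not adjacent, $h_X+h_Y\ge2\ell+2$. Hence
$$\ell+1-\lceil h_X/2\rceil\le\lfloor h_Y/2\rfloor .$$
On the path of $Y$, the outcome $\boldsymbol a_X$ has $\max(0,\ell+1-\lceil h_X/2\rceil)$ nonviolated attributes, which is at most $\lfloor h_Y/2\rfloor$. In $\boldsymbol b_Y$, the first $\lfloor h_Y/2\rfloor$ attributes of this path are nonviolated. Therefore $s_Z(\boldsymbol a_X)\ge s_Z(\boldsymbol b_Y)$ for all $Z$ on the path. The inequality extends to every $Z$, because $\boldsymbol b_Y$ has no violation off the path. By Lemma 1, $\boldsymbol a_X\leadsto\boldsymbol b_Y$, so the family is conflicting. ∎

*Example 1.* Take the chain of [5, Example 2], in which $X_1$ prefers 1, $X_2$ copies $X_1$, and $X_3$ copies $X_2$. Its two penalties are:

| | 111 | 110 | 100 | 101 | 000 | 001 | 011 | 010 |
|---|---|---|---|---|---|---|---|---|
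| $s_{X_1}+s_{X_2}$ | 0 | 0 | 1 | 1 | 2 | 2 | 3 | 3 |
| $s_{X_3}$ | 0 | 1 | 1 | 2 | 1 | 2 | 2 | 3 |

They order only 101 and 000 in opposite ways, and these form the only incomparable pair.

Assigning each example $(\boldsymbol x,\boldsymbol y)$ to a penalty with $f(\boldsymbol x)<f(\boldsymbol y)$ gives the following.

**Corollary 1.** *Given a forest net with graph $G$, any set of examples weakly consistent with it can be split in polynomial time into at most $\alpha(G)$ strongly consistent sets.*

## 5 Dimension of Unrestricted CP-nets

For upper bounds we use a classical fact: a finite partial order that is covered by $w$ linearly ordered subsets has dimension at most $w$ [10].

### 5.1 Acyclic CP-nets

The upper bound below adapts the symmetric chain construction [6], in the way Kleitman [12] adapted it to the Littlewood–Offord problem. For the lower bound, we let one attribute compare half of the initial outcome with the other half of the final outcome.

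**Proposition 3.** *For $n\ge5$, the largest dimension of an acyclic net lies between $\frac1{16}\binom n{\lfloor n/2\rfloor}$ and $\binom n{\lfloor n/2\rfloor}$.*

*Proof.* We partition the outcomes into linearly ordered sets, adding the attributes in topological order. Let $\boldsymbol x_1\leadsto\dots\leadsto\boldsymbol x_\ell$ be one of the sets before $Z$ is added, and let $z$ be the preferred value of $Z$ at $\boldsymbol x_\ell$. Replace this set by
$$\boldsymbol x_1\bar z\leadsto\dots\leadsto\boldsymbol x_\ell\bar z\leadsto\boldsymbol x_\ell z
\qquad\text{and}\qquad
\boldsymbol x_1z\leadsto\dots\leadsto\boldsymbol x_{\ell-1}z,$$
dropping the second if it is empty. The new sizes are $\ell+1$ and $\ell-1$ whatever the tables are, so the final number of sets does not depend on the net. When all attributes prefer 1, this is the symmetric chain partition of the Boolean lattice [6], which has $\binom n{\lfloor n/2\rfloor}$ parts.

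For the lower bound, let $p=\lfloor(n-3)/2\rfloor$ and take:

- two roots $A,B$ that prefer 1;
- attributes $X_1,\dots,X_p$ that prefer $\neg A$, and $Y_1,\dots,Y_p$ that prefer $\neg B$;
- an attribute $Z$ that prefers 1 exactly when $A\ne B$ and $X_i=Y_i=0$ for some $i$.

Call $X_i$ and $Y_i$ *partners*, and let $D$ be the set of these $2p$ attributes. For $U\subseteq D$, let $\boldsymbol a_U$ have $A=B=Z=0$, with an attribute of $D$ equal to 0 exactly when it is in $U$. Let $\boldsymbol b_U$ have $A=B=Z=1$, with an attribute of $D$ equal to 1 exactly when its partner is in $U$. We claim that
$$\boldsymbol a_U\leadsto\boldsymbol b_{U'}\iff U\not\subseteq U'.$$

In a run from $\boldsymbol a_U$ to $\boldsymbol b_{U'}$, consider a time at which $Z$ rises. By symmetry, assume that $A=0$, $B=1$ and $X_i=Y_i=0$ at that time. Until then $X_i$ could only rise, so it started at 0 and $X_i\in U$. From then on $Y_i$ can only fall, so it ends at 0 and $X_i\notin U'$.

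Conversely, suppose by symmetry that $X_i\in U\setminus U'$. Bring all the $Y_j$ to 1, raise $B$, and lower those $Y_j$ that are 0 in $\boldsymbol b_{U'}$. Now $X_i=Y_i=0$ and $A\ne B$, so we can raise $Z$. Then treat the $X_j$ and $A$ in the same way. This proves the claim.

The sets $U$ of size $p$ give a conflicting family of size $\binom{2p}p$. The central binomial coefficient at most doubles when its upper index grows by one, and $n\le2p+4$. The bound follows. ∎

### 5.2 Consistent CP-nets

Cycles in the graph gain a further factor of order $\sqrt n$. We show this by embedding a version of Kelly's construction [11], which uses two oppositely directed chains, in the hypercube.

**Proposition 4.** *For $n\ge4$, the largest dimension of a consistent net lies between $2^{n-4}$ and $2^{n-1}$.*

*Proof.* The swaps on one attribute partition the outcomes into $2^{n-1}$ comparable pairs, which gives the upper bound.

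Let $g_0,g_1,\dots$ be a Gray code, that is, a list of $\{0,1\}^{n-3}$ in which consecutive words differ in one position. Any two words differing in one position have indices of opposite parity. List the outcomes from worst to best in five blocks:

1. all $(g_i,100)$, with odd indices before even ones;
2. for increasing $i$, the pair $(g_i,010),(g_i,110)$, in this order for even $i$ and in reverse order for odd $i$;
3. for decreasing $i$, the pair $(g_i,001),(g_i,101)$, with the same convention;
4. all $(g_i,011)$, with even indices before odd ones;
5. the remaining outcomes.

Take the net that this order completes. Its flips are the swaps that move forward in the list. In particular, blocks 2 and 3 are runs. For even $i$, put $\boldsymbol a_i=(g_i,100)$ and $\boldsymbol b_i=(g_i,011)$. Then $\boldsymbol a_i\leadsto\boldsymbol b_j$ through block 2 if $i<j$, and through block 3 if $i>j$.

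A run from $\boldsymbol a_i$ to $\boldsymbol b_i$ would avoid block 5. By the order within blocks 1 and 4, its first flip would lead to $(g_i,110)$ or $(g_i,101)$, and its last flip would start from $(g_i,010)$ or $(g_i,001)$. In between it would stay in blocks 2 and 3. No swap joins these blocks, and in each of them the required exit precedes the entry. So there is no such run, and the $2^{n-4}$ pairs are conflicting. ∎

## 6 Dimension of CP-nets with Bounded Indegree

The nets of Section 5 have very large tables. One could replace the attribute $Z$ in Proposition 3 by a circuit, but its gates would use up a constant fraction of the attributes, and hence of the exponent. To approach $2^n$, almost every attribute must carry one bit of data, and a small shared mechanism must be able to test all the data.

### 6.1 Monitors, switches and clocks

Using attributes as gates and counting value changes along paths are familiar devices in the complexity of dominance and planning [3,4,8]. We need the following versions.

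**Monitors.** A *monitor* for an acyclic net $M$ is a sequence of *gates* of the form $p\wedge q$ or $p\vee q$. Each input is a literal over the attributes of $M$ or an earlier gate. Along a run of $M$, a literal *holds* at time $t$ if $\boldsymbol x^t$ satisfies it. A gate $p\wedge q$ (respectively $p\vee q$) holds at time $t$ if, at some time $t'\le t$, both inputs hold (respectively at least one holds). The run is *accepted* if the last gate holds at its end.

**Lemma 2.** *Given $M$ and a monitor, one can add one attribute with at most two parents for each gate, obtaining an acyclic net $N$ with the following property. Outcomes $\boldsymbol a,\boldsymbol b$ of $M$ have extensions $\boldsymbol a^-,\boldsymbol b^+$, depending only on $\boldsymbol a$ and on $\boldsymbol b$ respectively, such that $\boldsymbol a^-\leadsto\boldsymbol b^+$ in $N$ if and only if $M$ has an accepted run from $\boldsymbol a$ to $\boldsymbol b$.*

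*Proof.* Each new attribute prefers the value of the formula of its gate. In $\boldsymbol a^-$ all gates are 0. In $\boldsymbol b^+$ the last gate is 1, and the other gates are given, in order, their preferred values.

Deleting the gate flips from a run of $N$ starting at $\boldsymbol a^-$ leaves a run of $M$. By induction along the run, a gate with value 1 holds at the corresponding time, since its formula was true when it rose. This proves necessity.

Conversely, follow an accepted run. At each time, scan the gates in order and raise all that can rise. The gates with value 1 are then exactly those that hold, so the last gate ends at 1. Finally, scan the other gates in order and flip each violated one. ∎

A run *shows* $\langle\ell_1,\dots,\ell_k\rangle$ if these literals hold at some times $t_1\le\dots\le t_k$. The gates $g_1=\ell_1\wedge\ell_1$ and $g_i=g_{i-1}\wedge\ell_i$ test this for the sequence and all its prefixes. The conjunction or disjunction of two tested properties costs one more gate.

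Monitors already give exponential dimension for polytrees of indegree two, where dominance can be decided in polynomial time [3,4]. A *polytree* is a directed graph with no undirected cycle.

**Proposition 5.** *There are polytree nets of indegree at most two and outdegree at most one whose dimension is $\Omega(2^{n/4}/\sqrt n)$.*

*Proof.* Take roots $X_1,Y_1,\dots,X_p,Y_p$ that prefer 1. Monitor them by the gates $X_i\wedge\neg Y_i$, joined by a binary tree of disjunctions. The resulting net has $4p-1$ attributes and the stated shape.

For $U\subseteq\{1,\dots,p\}$, let $\boldsymbol a_U$ have all $X_i=0$, and $Y_i=0$ exactly for $i\in U$. Let $\boldsymbol b_U$ have all $Y_i=1$, and $X_i=0$ exactly for $i\in U$. Some run from $\boldsymbol a_U$ to $\boldsymbol b_{U'}$ meets $X_i\wedge\neg Y_i$ exactly when $i\in U\setminus U'$. By Lemma 2, the sets of size $\lfloor p/2\rfloor$ give a conflicting family. ∎

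**Counting flips.** We use two elementary rules.

* **(R1)** Suppose that, throughout a time interval, $X$ prefers a fixed function of one parent $Y$. If $X$ flips $k$ times in the interval, then $Y$ flips at least $k-1$ times in it. Indeed, the preferred value of $X$ changes between any two of its flips.
* **(R2)** If $X$ prefers $Y\vee Z$ and all three start at 0, then $X$ rises at most as often as $Y$ and $Z$ together. Indeed, $Y\vee Z$ passes from 0 to 1 before the first rise of $X$, and between any two of its rises.

**Switches.** A *switch* $H$ prefers $H'\wedge\neg H''$, where $H'$ and $H''$ are roots of its own that prefer 1. In our runs, all three start at 0, and they end with $H'=H''=1$ and $H=0$. The preferred value of $H$ is 1 on at most one interval, so $H$ rises at most once. The times with $H=1$ thus form a possibly empty interval, its *pulse*. We can begin the pulse whenever we wish by raising $H'$ and then $H$, and end it by raising $H''$ and lowering $H$.

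A switch is *locked* if $H''$ rises before $H'$, in which case $H$ stays at 0 throughout. The gate $\neg H'\wedge H''$ tests this. A switch $H$ is *inside* a switch $E$ if the run shows $\langle E,\neg H,H,\neg H,E\rangle$. This implies that the pulse of $H$ is nonempty and contained in that of $E$.

**Clocks.** A *clock of length $q$* is a chain of $q$ attributes, where the first prefers 0 and each other one copies its predecessor. The last attribute is its *output*. Our clocks start with all attributes violated and end with none violated. By Lemma 1, the output flips at most $q$ times.

We also apply Lemma 1 to parts of a net that become forests when other attributes are held fixed. Such a part *hangs from* $X$ if following the remaining parent links leads to $X$. Suppose that a chain of $\ell$ violated attributes hangs from $X$. By Lemma 1 we can *drain* it: with $X$ fixed, we remove all its violations while flipping its last attribute $\ell$ times. Afterwards we can *relay* each flip of $X$ by flipping the attributes of the chain once each, in order. This again leaves none violated.

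Both constructions end with the same counting step.

**Lemma 3.** *Let $s:\{0,1\}^m\to\{0,\dots,B\}^m$ be injective. Suppose that a consistent net has outcomes $\boldsymbol a_u,\boldsymbol b_u$ such that $\boldsymbol a_u\leadsto\boldsymbol b_v$ exactly when some coordinate of $s(u)$ exceeds that of $s(v)$. Then its dimension is at least $2^m/(mB+1)$.*

*Proof.* Some $2^m/(mB+1)$ or more of the vectors $s(u)$ have the same coordinate sum. Of any two distinct such vectors, each exceeds the other in some coordinate. The corresponding pairs are conflicting. ∎

### 6.2 Two parents

We store the data as violations in $L$ chains of length $L$, all fed by one clock. By Lemma 1, a cell can flip more often than the clock only if its path has more violations among the initial data than among the final data. Column switches let this extra flip be detected at the end of the row. Row switches let all rows share one counter.

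**Proposition 6.** *There are acyclic nets with $n$ attributes, indegree at most two, and dimension at least $2^{n-O(\sqrt n)}$.*

*Proof.* For $L\ge2$, let $M$ consist of:

- a clock of length $L$, with output $K$;
- switches $C_1,\dots,C_L$, $R_1,\dots,R_L$ and $W$;
- *cells* $X_{r,j}$ for $1\le r,j\le L$, where $X_{r,j}$ prefers $X_{r,j-1}\oplus C_j$ and $X_{r,0}$ denotes $K$;
- two *probes* for each row $r$, preferring $R_r\wedge X_{r,L}$ and $R_r\wedge\neg X_{r,L}$;
- $2L-1$ *collectors*, each preferring the disjunction of its two parents, which join the probes in a binary tree ending at an attribute $Z$.

This net is acyclic, has indegree at most two, and has $L^2+O(L)$ attributes.

For $u\in\{0,1\}^{L\times L}$, put $s_{r,j}(u)=\sum_{i\le j}u_{r,i}$. In both $\boldsymbol a_u$ and $\boldsymbol b_u$, the cell $X_{r,j}$ is violated exactly when $u_{r,j}=1$, and the probes and collectors are 0. The clock and switches are in their initial states in $\boldsymbol a_u$, and in their final states in $\boldsymbol b_u$.

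The monitor accepts when both of the following hold.

* **(Row)** For some $r$, the switch $R_r$ is inside $W$, and all other row switches are locked.
* **(Column)** For some $j$, the switches $C_1,\dots,C_j$ are locked, $W$ is inside each of $C_{j+1},\dots,C_L$, and $Z$ rises at least $2L-j+2$ times.

This takes $O(L)$ gates. Each test of "locked" or "inside" has constant size. The required conjunctions are formed from those over prefixes and suffixes of the lists of rows and columns, which cost $O(L)$ gates in total. All the thresholds for $Z$ are tested by prefixes of one sequence $\langle Z,\neg Z,Z,\dots\rangle$ of length $4L+1$.

We claim that *there is an accepted run from $\boldsymbol a_u$ to $\boldsymbol b_v$ if and only if $s_{r,j}(u)>s_{r,j}(v)$ for some $r,j$.*

*Necessity.* Let $r,j$ witness acceptance. Let $J$ be the pulse of $R_r$, and suppose that $X_{r,L}$ flips $k$ times in $J$. Only the probes of row $r$ can rise, and only during $J$. On each of the $k+1$ maximal subintervals of $J$ where $X_{r,L}$ is constant, there is at most one rise of a probe. By (R2), $Z$ rises at most $k+1$ times. Hence $k\ge2L-j+1$.

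The switches $C_{j+1},\dots,C_L$ equal 1 throughout $J$. Applying (R1) $L-j$ times shows that $X_{r,j}$ flips at least $L+1$ times.

The switches $C_1,\dots,C_j$ equal 0 throughout the whole run. So the clock and $X_{r,1},\dots,X_{r,j}$ evolve as a chain net. By Lemma 1, $X_{r,j}$ flips at most $L+s_{r,j}(u)-s_{r,j}(v)$ times. Therefore $s_{r,j}(u)>s_{r,j}(v)$.

*Sufficiency.* Suppose that $s_{r,j}(u)>s_{r,j}(v)$. In every row, call the first $j$ cells the *head*, and the other cells the *tail*. Proceed as follows.

1. Lock $C_1,\dots,C_j$ and all row switches except $R_r$. Remove the violations from every tail, working from left to right.
2. Begin the pulses of $C_{j+1},\dots,C_L$. Every tail cell is now violated. Begin the pulse of $W$, and then that of $R_r$.
3. Drain all tails. This flips $X_{r,L}$ exactly $L-j$ times.
4. The clock and the heads form a tree net. The count of a head cell is at least $L$ in $\boldsymbol a_u$ and at most $L$ in $\boldsymbol b_v$, and the clock counts are 0 in $\boldsymbol b_v$. By Lemma 1, take this tree to its state in $\boldsymbol b_v$ while flipping $X_{r,j}$ exactly $L+s_{r,j}(u)-s_{r,j}(v)\ge L+1$ times. Relay every flip in column $j$ along the corresponding tail.
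5. End the pulse of $R_r$, and return the probes and collectors to 0. End the pulse of $W$, and then those of $C_{j+1},\dots,C_L$. Every tail cell is violated again, so Lemma 1 lets us take each tail to its state in $\boldsymbol b_v$.

The probes are handled as follows. At the start of step 3, raise the probe of row $r$ that prefers 1, and then the collectors on its path to $Z$. After each flip of $X_{r,L}$ in steps 3 and 4, lower the raised probe and its path, and then raise the other probe and its path. In this way $Z$ rises at least $1+(L-j)+(L+1)$ times. The pulses are nested as required, so the run is accepted. This proves the claim.

The map $s$ is injective. Lemmas 2 and 3 give a net of indegree at most two, with $L^2+O(L)$ attributes and dimension at least $2^{L^2}/(L^3+1)$. Take $L=\lfloor\sqrt n\rfloor-c$ for a large enough constant $c$, and pad. ∎

### 6.3 Three parents

The term $O(\sqrt n)$ above pays for addressing rows and columns. With a third parent, the cells can route the signal themselves, through a tree of logarithmic depth. A second clock takes over the role of the column switches.

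**Proposition 7.** *The largest dimension of an acyclic net with $n$ attributes and indegree at most three is $2^{n-\Theta(\log n)}$.*

*Proof.* The upper bound follows from Proposition 3. For the lower bound, fix $m\ge1$. The *level* of a positive integer $k$ is $\lambda(k)=\lfloor\log_2k\rfloor$, and its *color* is the parity of its binary digit sum. Thus $2k$ has the color of $k$, and $2k+1$ has the other color. Put $h=\lambda(m)+1$, and let $M$ consist of:

- two clocks of length $3h$, one of each color;
- a switch $W$;
- *selectors* $Q_0,\dots,Q_{h-1}$, each preferring the disjunction of two switches of its own;
- *cells* $X_1,\dots,X_m$, where $X_k$ copies $X_{2k}$ if $Q_{\lambda(k)}=0$, and copies $X_{2k+1}$ otherwise.

For $k>m$, the symbol $X_k$ denotes the output of the clock with the color of $k$. Cells inherit the level and color of their indices. The net is acyclic, has indegree at most three, and has $m+O(h)$ attributes. When all selectors are 0, each cell hangs from the clock of its own color.

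For $u\in\{0,1\}^m$ and $k\le m$, put $s_k(u)=u_k+u_{2k}+u_{4k}+\cdots$, where the sum is over indices at most $m$. The map $s$ is injective, and its coordinates are at most $h$. In both $\boldsymbol a_u$ and $\boldsymbol b_u$, the selectors are 0, and the cell $X_k$ is violated exactly when $u_k=1$. Clocks and switches are in their initial states in $\boldsymbol a_u$, and in their final states in $\boldsymbol b_u$.

By (R2), a selector rises at most twice, and never rises if both its switches are locked. Call a selector $Q$ *steady* if the run shows
$$\langle Q,\neg W,W,\neg W,Q,\neg Q,Q\rangle
\quad\text{or}\quad
\langle Q,\neg Q,\neg W,W,\neg W,\neg Q,Q\rangle .$$
A steady selector is constant during the pulse of $W$, since otherwise it would rise three times.

The monitor accepts if, for some $j\in\{0,\dots,h-1\}$:

- the switches of $Q_i$ are locked for all $i\ge j$;
- $Q_i$ is steady for all $i<j$;
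- $X_1$ flips at least $3h+j+1$ times during the pulse of $W$.

The last condition says that the run shows $W$, then $3h+j+2$ alternating literals on $X_1$ beginning with either sign, and then $W$. Sharing prefixes and suffixes as before, $O(h)$ gates suffice.

We claim that *there is an accepted run from $\boldsymbol a_u$ to $\boldsymbol b_v$ if and only if $s_k(u)>s_k(v)$ for some $k\le m$.*

*Necessity.* Let $j$ witness acceptance. During the pulse of $W$, each selector $Q_i$ has a constant value $q_i$. Put $k_0=1$ and $k_{i+1}=2k_i+q_i$. By induction using (R1), for each $i\le j$ the attribute $X_{k_i}$ flips at least $3h+j+1-i$ times during the pulse. At each step this number exceeds $3h$, so $X_{k_i}$ is a cell rather than a clock output, and the induction can continue.

Let $k=k_j$. The selectors at levels $j$ and higher stay at 0 throughout the run. Apply Lemma 1 to the chain formed by a clock and the cells $\dots,X_{4k},X_{2k},X_k$. It gives $3h+1\le3h+s_k(u)-s_k(v)$, as required.

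*Sufficiency.* Suppose that $s_k(u)>s_k(v)$. Put $j=\lambda(k)$ and $k_i=\lfloor k/2^{j-i}\rfloor$ for $0\le i\le j$. Call the color of $k$ *red* and the other color *blue*. Call a cell *deep* if its level is at least $j$, and *shallow* otherwise. First lock the switches of $Q_i$ for all $i\ge j$. Deep cells then always hang from the clock of their own color.

We spend the blue clock in three portions. For $0\le t\le3$, let $\kappa_t$ be its state in which exactly the last $th$ attributes are violated. Suppose that a forest of cells hangs from its output, with at most $h$ cells on each path. For $t\ge1$, Lemma 1 lets us take the clock from $\kappa_t$ to $\kappa_{t-1}$ while taking this forest from any state to any other. Indeed, the clock counts do not increase, and each cell count starts at $th$ or more and ends at $th$ or less. Call this a *rewrite*.

Now proceed as follows. If $j=0$, replace steps 1 and 3 by rewrites of the empty forest.

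1. For $i<j-1$, set $Q_i$ so that $X_{k_i}$ copies $X_{k_{i+1}}$. Set $Q_{j-1}$ so that $X_{k_{j-1}}$ copies the alternative to $X_k$, which is a deep blue cell or the blue clock output. Now $X_{k_{j-1}},\dots,X_{k_0}$ hang from the blue clock through deep blue cells only. Rewrite this chain so that $X_{k_i}\ne X_{k_{i+1}}$ for all $i<j$. Then change $Q_{j-1}$. These $j$ cells become a fully violated chain hanging from $X_k$.
2. Begin the pulse of $W$ and drain that chain. The red clock and the deep red cells have not yet moved. By Lemma 1, take them to their state in $\boldsymbol b_v$ while flipping $X_k$ exactly $3h+s_k(u)-s_k(v)$ times. Relay each of these flips to $X_1$, and then end the pulse of $W$. During the pulse, $X_1$ has flipped at least $j+3h+1$ times.
3. Set $Q_{j-1}=1$, and $Q_i=0$ for $i<j-1$. Every index of level below $j$ is less than $k$, and so belongs to a cell. Each shallow red cell therefore hangs, through red cells up to level $j-1$ and then through deep blue cells, from the blue clock. Rewrite this forest so that the shallow red cells take their values in $\boldsymbol b_v$.
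4. Set all selectors to 0. Use the last rewrite to give all blue cells their values in $\boldsymbol b_v$.

It remains to schedule each $Q_i$ with $i<j$. We give it two separate periods at value 1, one from each of its switches.

- If $k$ is even, $Q_{j-1}$ uses them in steps 1 and 3. If $k$ is odd, it uses them in steps 2 and 3, returning to 0 in between.
- If $i<j-1$ and $Q_i$ must be 1 in steps 1 and 2, its first period covers those steps. If it must be 0, its first period comes before step 1. In both cases its second period comes between steps 2 and 3.

No cell is flipped during the extra periods. For each of these selectors, the pulse of $W$ lies within the first period or between the two, so the selector is steady. The run is accepted and ends at $\boldsymbol b_v$, which proves the claim.

Lemmas 2 and 3 give a net with $m+O(\log m)$ attributes and dimension at least $2^m/(mh+1)$. Take $m=n-\lceil c\log_2n\rceil$ for a large enough constant $c$, and pad. ∎

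Combining these constructions with Proposition 1 gives a limit on numerical representations of dominance.

**Corollary 2.** *There are acyclic CP-nets with at most $8n$ rules for which any family of penalties that characterizes dominance by coordinatewise comparison has at least $2^n/n^{O(1)}$ members. With at most $4n$ rules, $2^{n-O(\sqrt n)}$ members can be necessary.*

## 7 Conclusion and open problems

We have measured the distance between weak and strong consistency by the number of users needed to explain the data. For a forest this number is the independence number of the graph, so weak consistency always describes a small group. With two parents, a net can be weakly consistent with $2^{n-o(n)}$ examples of which no two can come from the same user.

Three questions remain. For indegree two, the largest dimension lies between $2^{n-O(\sqrt n)}$ and $O(2^n/\sqrt n)$, and we do not know whether it is within a polynomial factor of $2^n$. For polytrees of indegree two, we do not know the best exponential rate. Finally, Lemma 1 uses both binary domains and complete tables. It would be useful to know whether tree CP-nets keep a polynomial dimension when either assumption is dropped.

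## References

1. E. Alanazi, M. Mouhoub, and S. Zilles. The complexity of exact learning of acyclic conditional preference networks from swap examples. *Artificial Intelligence*, 278, 2020.
2. D. Bigot, H. Fargier, J. Mengin, and B. Zanuttini. Probabilistic conditional preference networks. In *Proc. UAI*, 2013.
3. C. Boutilier, R. Brafman, C. Domshlak, H. Hoos, and D. Poole. CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research*, 21:135–191, 2004.
4. R. Brafman and C. Domshlak. Structure and complexity in planning with unary operators. *Journal of Artificial Intelligence Research*, 18:315–349, 2003.
5. Y. Chevaleyre, F. Koriche, J. Lang, J. Mengin, and B. Zanuttini. Learning ordinal preferences on multiattribute domains: the case of CP-nets. In *Preference Learning*. Springer, 2010.
6. N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. *Nieuw Archief voor Wiskunde*, 23:191–193, 1951.
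7. C. Domshlak, F. Rossi, K. B. Venable, and T. Walsh. Reasoning about soft constraints and conditional preferences: complexity results and approximation techniques. In *Proc. IJCAI*, 2003.
8. O. Giménez and A. Jonsson. The complexity of planning problems with simple causal graphs. *Journal of Artificial Intelligence Research*, 31:319–351, 2008.
9. B. Dushnik and E. W. Miller. Partially ordered sets. *American Journal of Mathematics*, 63:600–610, 1941.
10. T. Hiraguchi. On the dimension of orders. *Science Reports of Kanazawa University*, 4:1–20, 1955.
11. D. Kelly. On the dimension of partially ordered sets. *Discrete Mathematics*, 35:135–156, 1981.
12. D. J. Kleitman. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. *Advances in Mathematics*, 5:155–157, 1970.
13. F. Koriche and B. Zanuttini. Learning conditional preference networks. *Artificial Intelligence*, 174(11):685–703, 2010.
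14. K. Laing, P. A. Thwaites, and J. P. Gosling. Rank pruning for dominance queries in CP-nets. *Journal of Artificial Intelligence Research*, 64:55–107, 2019.
15. J. Lang and J. Mengin. The complexity of learning separable ceteris paribus preferences. In *Proc. IJCAI*, 2009.
16. M. Li, Q. B. Vo, and R. Kowalczyk. Efficient heuristic approach to dominance testing in CP-nets. In *Proc. AAMAS*, 2011.
17. S. Qi. Partial-conjugates and dimensionality of posets. arXiv:1402.4351, 2014.
18. N. Wilson, D. Dubois, and H. Prade. CP-nets, π-pref nets, and Pareto dominance. In *Proc. Scalable Uncertainty Management*, 2019.
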